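# A LIMITED MEMORY CONJUGATE GRADIENT METHOD WITH SMOOTH RATES FOR NONSMOOTH COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method of Dai and Yuan needs only the standard Wolfe conditions, which remain meaningful when the objective has kinks. This paper combines their formula with restarts, a safeguard, and a low rank preconditioner. We study the new method on functions $f=h\circ F$, where $h$ is a Lipschitz function of $m$ variables and $F$ has a Lipschitz Jacobian, assuming that $f$ is bounded below and has bounded subgradients near the initial level set. The method sees only values and subgradients of $f$ and is not told $m$. For fixed Lipschitz constants and parameters, it stores $O(m)$ vectors and finds an $\epsilon$-stationary point, in a sense defined by averages of nearby subgradients, within $O(m^2\epsilon^{-2})$ line searches of Wolfe type. If $h$ is convex, the same bound holds for the gradient of the Moreau envelope, the convergence is linear under a Polyak–Łojasiewicz inequality, and the number of evaluations in a line search can be bounded independently of $\epsilon$. These bounds do not involve the number of variables, and they require neither nondegeneracy nor finitely many smooth pieces.

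**Key words.** unconstrained optimization, conjugate gradient method, Wolfe conditions, nonsmooth optimization, limited memory, linear convergence

**AMS subject classifications.** 65K05, 90C26, 49J52

## 1. Introduction.

We consider the problem

$$\min f(x),\qquad x\in\Re^n, \tag{1.1}$$

where $f$ is locally Lipschitz and one can compute its values and elements $g$ of its Clarke subdifferential $\partial f$ [5]. For smooth $f$, Dai and Yuan [7] proposed the conjugate gradient method

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}. \tag{1.2}$$

They proved its global convergence under the standard Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k>\sigma g_k^Td_k, \tag{1.3}$$

where $0<\delta<\sigma<1$. Unlike the strong Wolfe conditions, (1.3) can be met by stepping across a kink. It is therefore natural to ask how fast a method of this kind can be when $f$ is not smooth.

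Many nonsmooth objectives have the form

$$f(x)=h(F(x)),\qquad F:\Re^n\to\Re^m, \tag{1.4}$$

where $h$ is Lipschitz and $F$ has a Lipschitz Jacobian. Examples are minimax problems, exact penalty functions, sums of norms, and the largest eigenvalue of a matrix function. Suppose that $h$ is convex and that $h$ and $F$ are given separately. Then the prox-linear method has the rates of steepest descent on a smooth function: it finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps [12], and it converges linearly under an error bound [11]. If only $f$ and its subgradients are given, the subgradient method has the bound $O(\epsilon^{-4})$ [8].

Several authors have sought smooth rates from such a black box. Lewis and Overton [16] observed linear convergence of the BFGS method with the line search (1.3). However, BFGS can fail on convex nonsmooth functions (Xie [21]), and so can a limited memory version (Asl and Overton [2]). Han and Lewis [14] obtained local linear convergence for nondegenerate maxima of smooth strongly convex functions. Davis and Jiang [10] obtained the local bound $O(\log^3(1/\epsilon))$ under quadratic growth and regularity along an active manifold. The results closest to ours are those of Zhang and Sra [24]; see also Lin and Zhang [17]. They show that bundle methods attain the smooth rates on piecewise smooth functions. The storage and the bounds in [24] grow with the number of pieces. That number can be $2^m$ when $h$ is the $\ell_1$ norm, and it is infinite when $h$ is the Euclidean norm or the largest eigenvalue.

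In this paper we show that only $m$ matters. We give a restarted and preconditioned form of (1.2), with a line search of Wolfe type and a memory that adjusts itself. Let $f$ be bounded below, with bounded subgradients near the initial level set. Let $L$ be the product of the Lipschitz constants of $h$ and $\nabla F$, and let $\Delta$ be the initial gap in function value. If the scale parameter of the method is of the order of $L$, then it stores $O(m)$ vectors and has the following bounds, up to an additive term that is $m^2$ times a logarithm.

1. For every Lipschitz $h$, it needs $O(m^2L\Delta\epsilon^{-2})$ line searches to find a point near which an average of subgradients has norm at most $\epsilon$ (Theorem 3.7).
2. For convex $h$, the same bound holds for the gradient of the Moreau envelope. Under a Polyak–Łojasiewicz inequality with constant $\mu$, the gap falls below $\epsilon$ within $O(m^2(1+L/\mu)\log(\Delta/\epsilon))$ line searches (Theorem 4.2). Each of these searches can be done with a number of evaluations that is independent of $\epsilon$ and $n$ (Proposition 4.3).

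Any other value of the scale parameter gives the same orders in $\epsilon$. To our knowledge, such rates were not known for a black box method on the whole class (1.4), even with unlimited memory.

## 2. New search direction.

Scale the directions of (1.2) so that $g_k^Td_k=-1$. Then $1/\beta_{k-1}=(1+g_k^Td_{k-1})/\|g_k\|^2$, and the recurrence becomes

$$d_k=d_{k-1}-\frac{1+g_k^Td_{k-1}}{\|g_k\|^2}\,g_k,\qquad d_0=0. \tag{2.1}$$

By (1.3), $g_k^Td_{k-1}>-\sigma$. Thus (2.1) projects $d_{k-1}$ onto the violated constraint $g_k^Td\le-1$, as in the relaxation method for linear inequalities [1].

No change of $\beta_k$ alone can give the rates that we want. Take $f(v,b)=\|v\|+b^2/2$ with $v\in\Re^2$, and $x_1=(0,b)$ with $0<b\le1$. Let $d_0=0$, and let $d_k=(d_k',d_k'')$ be any linear combination of $g_k$ and $d_{k-1}$. Suppose that every $g_k$ has the form $(e_k,b)$, with $\|e_k\|=1$ and $g_k^Td_{k-1}=0$. Induction and the Cauchy–Schwarz inequality give $|d_k''|\le\sqrt k\,b\|d_k\|$. While $kb^2\le1/2$, we therefore have $|d_k''|\le\|d_k'\|$. Hence an exact line search stays at $x_1$, and it may again return a subgradient of the stated form. So there is no progress for $\lfloor1/(4f(x_1))\rfloor$ iterations.

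We therefore carry out the projection in a norm $\|w\|_B=(w^TBw)^{1/2}$, and add a multiple of $g_kg_k^T$ to $B$ at each iteration, as in Shor's space dilation [19]. The normalization in (2.1) makes this affordable, because it fixes the amount by which the new term increases $\|d_k\|_B^2$. We also lengthen those projections that would be too short.

The iterations are grouped in cycles. Cycle $j$ starts from a point $\bar x_j$, a radius $r_j>0$, an integer $m_j$, and a positive semidefinite matrix $\bar M_j$ of rank at most $m_j$. The parameters are $0<\delta<\sigma<1$, a scale $\nu>0$, and a number $a\ge2$. The value $a=2$ suffices for all our results except one statement in Theorem 3.7. In cycle $j$ we write

$$r=r_j,\qquad \theta=\frac{1-\sigma}{50\,a\,m_j},\qquad c=\frac{(1-\sigma)\theta}{4},\qquad q=(10\cdot2^a)^{-2}. \tag{2.2}$$

Note that $\theta\le1/100$ and $c\le1/(400m_j)$.

The line search finds $\alpha_k\ge0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

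$$f(x_{k+1})\le f(x_k)-\delta\alpha_k. \tag{2.3}$$

It also finds a point $p_{k+1}=x_{k+1}+\xi_kd_k$ and a vector $g_{k+1}\in\partial f(p_{k+1})$ such that

$$g_{k+1}^Td_k\ge-\sigma,\qquad 0\le\xi_k\le\theta^2\nu r\min\{r,r_1\},\qquad f(p_{k+1})\ge f(x_{k+1})-\delta\xi_k. \tag{2.4}$$

One may always take $\xi_k=0$. The option $\xi_k>0$ is the null step of bundle methods [20], and serves only to shorten the search.

ALGORITHM 2.1 (A limited memory CG method).

*Step* 1. *Given $\bar x_1\in\Re^n$ and $r_1>0$, set $\bar M_1=0$, $m_1=1$, $j:=1$.*

*Step* 2. *Set $x_1=p_1=\bar x_j$, $d_0=0$, $M_0=\bar M_j$, $k:=1$, and take $g_1\in\partial f(p_1)$.*

*Step* 3. *Let*

$$B_{k-1}=\nu^2r^2I+M_{k-1},\qquad \gamma_k=(g_k^TB_{k-1}^{-1}g_k)^{1/2},\qquad \tau_k=\max\{\theta,1/\gamma_k\},$$

*with $\tau_k=\infty$ if $g_k=0$. If $\sum_{i\le k}\tau_i^2>1$, set $K=k-1$, call the cycle* short *if $k\theta^2\le1/2$ and* long *otherwise, and go to Step* 6.

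*Step* 4. *Let $t_k=\tau_k\gamma_k=\max\{1,\theta\gamma_k\}$ and*

$$d_k=d_{k-1}-\frac{t_k+g_k^Td_{k-1}}{\gamma_k^2}\,B_{k-1}^{-1}g_k, \tag{2.5}$$

$$M_k=M_{k-1}+c\,g_kg_k^T/\gamma_k^2-\lambda_k\Pi_k. \tag{2.6}$$

*Here $\lambda_k$ is the $(m_j+1)$th largest eigenvalue of $M_{k-1}+cg_kg_k^T/\gamma_k^2$, and $\Pi_k$ is the orthogonal projector onto the span of $m_j+1$ leading eigenvectors. If $m_j\ge n$, set $\lambda_k=0$.*

*Step* 5. *Find $\alpha_k$ satisfying* (2.3). *If $\sum_{i\le k}\alpha_i>\nu r^2$, set $K=k$, call the cycle* successful, *and go to Step* 6. *Otherwise require* (2.4) *as well, set $k:=k+1$, and go to Step* 3.

*Step* 6. *Set $\bar x_{j+1}=x_{K+1}$, $\bar M_{j+1}=qM_K$, $s_j=\sum_{k\le K}\alpha_k$, and*

$$r_{j+1}=\begin{cases}2s_j/(\nu r_j)&\text{if the cycle is successful,}\\ r_j&\text{if it is long,}\\ r_j/2&\text{if it is short.}\end{cases}$$

*Set $m_{j+1}=2m_j$ if $\sum_{k\le K}\lambda_k>\nu^2r_j^2$, and $m_{j+1}=m_j$ otherwise. Set $j:=j+1$ and go to Step* 2.

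An *iteration* is one execution of Step 3, so it involves at most one line search. We have $K\theta^2\le1$ in every cycle. The subtraction in (2.6) is the frequent directions compression [13]. It keeps $M_k$ positive semidefinite and of rank at most $m_j$, so the method stores $O(m_j)$ vectors.

By (2.5), $g_k^Td_k=-t_k$. If $t_{k-1}=t_k=1$, then (2.5) is the Dai–Yuan direction with preconditioner $B_{k-1}^{-1}$. When $\xi_k=0$, conditions (2.3) and (2.4) are the standard Wolfe conditions, in nonstrict form, with the constants $\delta/t_k$ and $\sigma/t_k$. They can always be met if $f$ is bounded below. Indeed, let $\alpha_k$ minimize $f(x_k+\alpha d_k)+\delta\alpha$ over $\alpha\ge0$. Then (2.3) holds, and the Clarke derivative of $f$ at $x_{k+1}$ along $d_k$ is at least $-\delta$. Hence some $g\in\partial f(x_{k+1})$ has $g^Td_k\ge-\delta$.

Let $w\in\Re^n$ and $1\le k\le K$, and write $u=g_k^Tw$ and $l_k=-g_k^Td_{k-1}\le\sigma$. Expanding (2.5) in the norm of $B_{k-1}$, and using

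$$B_k\preceq B_{k-1}+c\,g_kg_k^T/\gamma_k^2\preceq(1+c)B_{k-1}, \tag{2.7}$$

we obtain

$$\|d_k+w\|_{B_k}^2\le\|d_{k-1}+w\|_{B_{k-1}}^2+\frac{(1+c)(u-t_k)^2-(u-l_k)^2}{\gamma_k^2}. \tag{2.8}$$

For $w=0$, $c=0$, $t_k=1$, and $B_k=I$, this is the recurrence (3.13) of [7]. The choice $w=0$ gives

$$\|d_k\|_{B_k}^2\le(1+c)\sum_{i\le k}\tau_i^2\le1+c,\qquad \|d_k\|\le\frac{\sqrt{1+c}}{\nu r}. \tag{2.9}$$

The analysis below rests on applying (2.8) to other vectors $w$.

## 3. Convergence of the new method.

No convexity is needed in this section. Let $\mathcal L=\{x:f(x)\le f(\bar x_1)\}$ and $\mathcal N=\{p:\operatorname{dist}(p,\mathcal L)\le r_1\}$.

*Assumption* 3.1. (1) $f$ is locally Lipschitz and bounded below on $\Re^n$, and $\|g\|\le G$ for all $p\in\mathcal N$ and $g\in\partial f(p)$. (2) There are an integer $m\ge1$ and a constant $L\ge0$ such that, for each $x\in\mathcal L$, some subspace $V(x)$ of dimension at most $m$ satisfies

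$$\operatorname{dist}(g,V(x))\le L\|p-x\|\quad\text{for all }p\in\mathcal N,\ g\in\partial f(p). \tag{3.1}$$

For (1.4), the chain rule gives $\partial f(p)\subset\nabla F(p)\,\partial h(F(p))$. Hence (3.1) holds with $V(x)$ the span of the gradients of the components of $F$ at $x$, and with $L$ as in section 1. Adding a function with a Lipschitz gradient increases $m$ by at most one, and $L$ by at most the Lipschitz constant of that gradient. Every function satisfies part (2) with $m=n$ and $L=0$.

We write

$$f^*=\inf f,\qquad \Delta=f(\bar x_1)-f^*,\qquad \bar m=\min\{n,\max\{m,L/\nu\}\},$$

$$\ell(r)=\log\Big(2+\frac{r_1}{r}+\frac{G}{\nu r}+\frac{\Delta}{\nu r^2}\Big)\quad(r\le r_1),\qquad \ell(r)=\ell(r_1)\quad(r>r_1).$$

Then $\ell(tr)\le\ell(r)+2\log(1/t)$ for $0<t\le1$. The letter $C$ denotes positive constants that depend only on $\delta$ and $\sigma$. A *sample* of a cycle is a pair $(p_k,g_k)$ used in Step 3 of that cycle. Assumption 3.1 is in force in all the lemmas.

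LEMMA 3.2. *Every sample has $p\in\mathcal N$. The samples of cycle $j$ satisfy $\|p-\bar x_j\|\le2r_j$, and $\|\bar x_{j+1}-\bar x_j\|\le2s_j/(\nu r_j)$. If $i\le j$, then $r_i\le2^{j-i}r_j$, and the samples of cycle $i$ satisfy*

$$\|p-\bar x_j\|\le6\cdot2^{j-i}r_j. \tag{3.2}$$

*Proof.* By (2.3), all the points $x_k$ lie in $\mathcal L$. By (2.4) and (2.9), $\xi_k\|d_k\|\le r_1$, so $p_{k+1}\in\mathcal N$. A sample $p_{k+1}$ is used only if $\sum_{i\le k}\alpha_i\le\nu r_j^2$. Thus (2.9) gives $\|p_{k+1}-\bar x_j\|\le\sqrt{1+c}\,(1+\theta^2)r_j\le2r_j$, and it also gives the bound on $\bar x_{j+1}-\bar x_j$. Step 6 shows that $r_j\le2r_{j+1}$ and $2s_j/(\nu r_j)\le4r_{j+1}$ in all three cases. Hence the left side of (3.2) is at most $2r_i+4(r_{i+1}+\dots+r_j)\le6\cdot2^{j-i}r_j$. $\square$

We compare the search directions with a vector field $z(p)$ of one of two kinds. Either $z$ is constant, and we set $\chi=0$, or $z(p)=p-y$ for a fixed $y$, and we set $\chi=1$. Let $\bar B_j=\nu^2r_j^2I+\bar M_j$. The next lemma shows that the dilations of one cycle can lengthen $z$ only by a fixed factor, provided that $z$ is not far from being an ascent direction for every sample.

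LEMMA 3.3. *Suppose that $\eta\ge0$, that $g^Tz(p)\ge-\eta$ for all samples of cycle $j$, and that $\zeta>0$ satisfies*

$$\zeta\ge\|z(\bar x_j)\|_{\bar B_j}+\eta+2\chi(s_j+2\nu r_j^2). \tag{3.3}$$

*Then $\|z(\bar x_{j+1})\|_{B_K}\le5\zeta$. If the cycle is short, one of its samples satisfies $g^Tz(p)\le53\zeta/(1-\sigma)$.*

*Proof.* Define

$$w_k=z(p_k)/\zeta,\qquad u_k=g_k^Tw_k,\qquad E_k=\|d_{k-1}+w_k\|_{B_{k-1}},\qquad E_k'=\|d_k+w_k\|_{B_k}.$$

Then $E_{k+1}\le E_k'+e_k$, where $e_k=\chi\|p_{k+1}-p_k\|_{B_k}/\zeta$. With $\xi_0=0$ we have $p_{k+1}-p_k=(\alpha_k+\xi_k)d_k-\xi_{k-1}d_{k-1}$. By (2.7) and (2.9), both $\|d_k\|_{B_k}$ and $\|d_{k-1}\|_{B_k}$ are at most $1+c$. Moreover, $\sum\xi_k\le K\theta^2\nu r^2\le\nu r^2$. Therefore (3.3) gives

$$E_1+\sum_ke_k\le1. \tag{3.4}$$

Suppose that $k\le K$ and $E_k\le4$. We know that $u_k\ge-1\ge-t_k$. If $u_k\le t_k$, then (2.8) gives

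$$E_k'^2\le E_k^2+4(1+c)\tau_k^2. \tag{3.5}$$

Now let $u_k>t_k$. Since $l_k\le\sigma$ and $t_k\ge1$,

$$(u_k-l_k)^2-(u_k-t_k)^2=(t_k-l_k)(2u_k-t_k-l_k)\ge2(1-\sigma)t_k(u_k-t_k).$$

The Cauchy–Schwarz inequality gives $u_k-l_k\le\gamma_kE_k$. Hence

$$c(u_k-t_k)\le4c\gamma_k=(1-\sigma)\theta\gamma_k\le(1-\sigma)t_k.$$

Substituting both estimates in (2.8), we get

$$E_k'^2\le E_k^2-(1-\sigma)\tau_k^2(u_k/t_k-1). \tag{3.6}$$

Thus (3.5) holds in both cases. For $S,e,b\ge0$ we have $((\sqrt S+e)^2+b)^{1/2}\le\sqrt{S+b}+e$. It follows by induction from (3.4) and (3.5) that

$$E_k\le\Big(E_1^2+4(1+c)\sum_{i<k}\tau_i^2\Big)^{1/2}+\sum_{i<k}e_i\le1+2\sqrt{1+c}<4, \tag{3.7}$$

and likewise $E_k'<4$. The same argument applies to $E_{K+1}$ when $p_{K+1}$ is replaced by $x_{K+1}$, that is, when $\xi_K=0$. With (2.9), this yields $\|z(\bar x_{j+1})\|_{B_K}/\zeta\le1+3\sqrt{1+c}\le5$.

Suppose now that the cycle is short, and let $\bar u=\min_{k\le K+1}u_k$. If $\tau_{K+1}\ge1/2$, then $\gamma_{K+1}\le2$ and $u_{K+1}\le\sigma+\gamma_{K+1}E_{K+1}\le9$. So let $\tau_{K+1}<1/2$ and $\bar u>1$. The sum $\sum_{k\le K+1}\tau_k^2$ exceeds $1$, and the indices with $\tau_k=\theta$ contribute at most $1/2$. Hence the indices $k\le K$ with $\tau_k>\theta$ contribute more than $1/4$. They all have $t_k=1$. We use (3.6) for these indices and (3.5) for the others, together with $E_{k+1}^2-E_k'^2\le8e_k$. Summation gives

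$$0\le E_1^2+8\sum_ke_k+4(1+c)-\frac{(1-\sigma)(\bar u-1)}4\le13-\frac{(1-\sigma)(\bar u-1)}4.$$

Hence $\bar u\le53/(1-\sigma)$. $\square$

The factor $q$ in Step 6 outweighs the growth allowed by Lemma 3.3. This permits us to choose $z$ after the fact, and to let it fit the older samples poorly.

LEMMA 3.4. *Let cycle $j$ be short and let $A>0$. Suppose that, for each $i\le j$, the samples of cycle $i$ satisfy $g^Tz(p)\ge-\eta_i$, where $\eta_i\ge0$ and*

$$\nu r_i\|z(\bar x_i)\|+\eta_i+2\chi(s_i+2\nu r_i^2)\le2^{a(j-i)}A. \tag{3.8}$$

*Then some sample of cycle $j$ satisfies $g^Tz(p)\le106A/(1-\sigma)$.*

*Proof.* We show that $\zeta_i=2\cdot2^{a(j-i)}A$ satisfies (3.3) in cycle $i$. This is clear for $i=1$, because $\bar M_1=0$. Suppose that it holds for some $i<j$. Since $\bar M_{i+1}\preceq qB_K$, Lemma 3.3 gives

$$\|z(\bar x_{i+1})\|_{\bar B_{i+1}}\le\nu r_{i+1}\|z(\bar x_{i+1})\|+5\sqrt q\,\zeta_i.$$

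As $5\sqrt q\,\zeta_i=\zeta_{i+1}/2$, the claim for $i+1$ follows from (3.8). The second statement of Lemma 3.3, with $\zeta_j=2A$, completes the proof. $\square$

The next lemma is the only place where (3.1) is used.

LEMMA 3.5. *For all $j$ we have $\operatorname{tr}\bar M_j\le G^2$ and $m_j\le4\bar m$. Moreover, $m_{j+1}=2m_j$ is possible only if $m_j<G/(\nu r_j)$.*

*Proof.* In each cycle, $\sum_{k\le K}\gamma_k^{-2}\le\sum_{k\le K}\tau_k^2\le1$. Thus $\operatorname{tr}\bar M_{j+1}\le q(\operatorname{tr}\bar M_j+cG^2)$, which gives the first bound.

The memory is not doubled if $m_j\ge n$, so let $m_j<n$. Let $P$ be the orthogonal projector onto the complement of a subspace of dimension at most $m'$. In cycle $j$ we have $\operatorname{tr}(P\Pi_k)\ge m_j+1-m'$. Multiply (2.6) by $P$, take traces, and sum over the cycles $i\le j$, discarding the subtracted terms when $i<j$. As $\operatorname{tr}(PM_K)\ge0$, the numbers $\lambda_k$ of cycle $j$ satisfy

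$$(m_j+1-m')\sum_k\lambda_k\le\sum_{i\le j}\frac{q^{j-i}}{400\,m_i}\max_{\text{cycle }i}\|Pg\|^2\le\frac1{400\,m_j}\sum_{i\le j}(2q)^{j-i}\max_{\text{cycle }i}\|Pg\|^2. \tag{3.9}$$

First take the subspace $V(\bar x_j)$. By (3.1) and (3.2), the right side of (3.9) is at most

$$\frac{36L^2r_j^2}{400\,m_j(1-8q)}\le\frac{L^2r_j^2}{10\,m_j}.$$

If $m_j\ge\max\{2m,L/\nu\}$, it follows that $\sum_k\lambda_k\le L^2r_j^2/(5m_j^2)\le\nu^2r_j^2$, and there is no doubling. Hence $m_j\le4\bar m$ for all $j$. Next take $P=I$ and $m'=0$. Then (3.9) gives $\sum_k\lambda_k\le G^2/m_j^2$, which proves the last statement. $\square$

We now count the iterations. The point is that long cycles cannot be too frequent, because each of them increases the determinant of the preconditioner substantially.

LEMMA 3.6. *Let $r_{\min}=\min_{j\le J}r_j$, and let $j_0\le\infty$ be the index of the first short cycle. The number of iterations in cycles $1,\dots,J$ is at most*

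$$Ca^2m_J^2\Big(\ell(r_{\min})+\sum_{j_0<j\le J}\frac{f(\bar x_j)-f(\bar x_{j+1})}{\nu r_j^2}\Big). \tag{3.10}$$

*Proof.* By (2.3), $\delta s_j\le f(\bar x_j)-f(\bar x_{j+1})\le\Delta$. Hence $r_1,\dots,r_{J+1}$ are bounded by $r_{\max}=\max\{r_1,2\Delta/(\delta\nu r_{\min})\}$.

Let $\Gamma$ be the sum of $\log(r_{j+1}/r_j)$ over the successful cycles $j\le J$. The terms with $j<j_0$ add up to at most $\log(r_{\max}/r_1)\le C\ell(r_{\min})$. Each later term is at most $r_{j+1}/r_j=2s_j/(\nu r_j^2)$. Thus $\Gamma$ is bounded by $C$ times the bracket in (3.10). The number of successful cycles is at most $\Gamma/\log2$. The number of short cycles is $(\Gamma+\log(r_1/r_{J+1}))/\log2$, and $r_{J+1}\ge r_{\min}/2$. So both numbers are at most $C$ times the bracket.

To count the long cycles, let $b_1,\dots,b_{m_j}$ be the positive eigenvalues of $\bar M_j$, padded with zeros, and define

$$W_j=\frac1{m_j}\sum_{i=1}^{m_j}\log(\nu^2r_j^2+b_i)=\log(\nu^2r_j^2)+\frac1{m_j}\log\det\frac{\bar B_j}{\nu^2r_j^2}.$$

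By Lemma 3.5, the numbers $W_1,\dots,W_J$ lie between $\log(\nu^2r_{\min}^2)$ and $\log(\nu^2r_{\max}^2+G^2)$. This interval has length at most $C\ell(r_{\min})$.

Consider a cycle with $m_{j+1}=m_j$. The rank one term in (2.6) multiplies $\det B_{k-1}$ by $1+c$. The subtraction then lowers the logarithm of the determinant by at most $(m_j+1)\lambda_k/(\nu^2r_j^2)$. These losses add up to at most $m_j+1\le2m_j$. Also, $r_{j+1}^2\ge qr_j^2$, so Step 6 multiplies each of the numbers $\nu^2r^2+b_i$ by at least $q$. Since $\log(1/q)\le3.7a$, we have

$$W_{j+1}-W_j\ge\frac{K\log(1+c)}{m_j}-2-3.7a\ge-5a. \tag{3.11}$$

In a long cycle, $K\ge0.49\,\theta^{-2}$. As $\log(1+c)\ge0.99c$, (2.2) gives $K\log(1+c)\ge6am_j$. The first inequality in (3.11) then shows that $W_{j+1}-W_j\ge a$.

Divide the cycles $1,\dots,J$ into stages on which $m_j$ is constant. By the above estimates, the number of long cycles in a stage is at most $C\ell(r_{\min})$ plus five times the number of its other cycles. A cycle has at most $\theta^{-2}+1\le Ca^2m_j^2$ iterations. The values of $m_j^2$ on the different stages add up to at most $4m_J^2/3$. This proves (3.10). $\square$

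THEOREM 3.7. *Suppose that Assumption* 3.1 *holds, and let $r>0$. Algorithm* 2.1 *stores $O(\bar m)$ vectors, and within*

$$Ca^2\bar m^2\Big(\frac{\Delta}{\nu r^2}+\ell(r)\Big) \tag{3.12}$$

*iterations it completes a short cycle with $r_j<2r$. For every short cycle $j$, there are samples $(p_i,g_i)$ of cycles $1,\dots,j$ and weights $\omega_i\ge0$ with sum $1$ such that*

$$\Big\|\sum_i\omega_ig_i\Big\|\le C\nu r_j,\qquad \sum_i\omega_i\|p_i-\bar x_j\|^2\le Cr_j^2. \tag{3.13}$$

*If $2^a\nu r_j\ge G$, the samples can be chosen with $\|p_i-\bar x_j\|\le2r_j$. If $\mathcal L$ is bounded, some cluster point $x$ of $\{\bar x_j\}$ satisfies $0\in\partial f(x)$.*

*Proof.* Suppose that none of the cycles before $J$ is short with radius below $2r$. Then $r_j\ge r$ for $j_0<j\le J$, and $r_{\min}\ge\min\{r,r_1\}$. By Lemmas 3.5 and 3.6, the first $J$ cycles contain at most (3.12) iterations. As every cycle contains an iteration, the first statement follows.

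Let cycle $j$ be short. By the minimax theorem,

$$\min_\omega\Big(\Big\|\sum_i\omega_ig_i\Big\|+\frac\nu{r_j}\sum_i\omega_i\|p_i-\bar x_j\|^2\Big)=\max_{\|v\|\le1}\min_i\Big(g_i^Tv+\frac\nu{r_j}\|p_i-\bar x_j\|^2\Big), \tag{3.14}$$

where $i$ runs over the samples of cycles $1,\dots,j$. Let $v$ attain the maximum, which is nonnegative. By (3.2), the samples of cycle $i$ satisfy $g^Tv\ge-36\cdot4^{j-i}\nu r_j$. Thus Lemma 3.4 applies with $z\equiv v$ and $A=37\nu r_j$. It gives a sample with $g^Tv\le C\nu r_j$ and $\|p-\bar x_j\|\le2r_j$. Hence (3.14) is at most $C\nu r_j$, which proves (3.13).

Suppose that $2^a\nu r_j\ge G$. We repeat the argument with the samples of cycle $j$ alone and without the quadratic terms. Now $\eta_j=0$, and we may take $\eta_i=G\le2^{a(j-i)}\nu r_j$ for $i<j$. So Lemma 3.4 applies with $A=2\nu r_j$.

Finally, let $\mathcal L$ be bounded. Choose short cycles along which $r_j\to0$ and $\bar x_j\to x$. For any ball $U$ centered at $x$, (3.13) shows that the total weight of the samples outside $U$ tends to zero. Since $\|g_i\|\le G$, the origin lies in the closed convex hull of $\bigcup_{p\in U}\partial f(p)$. The map $\partial f$ is upper semicontinuous and has compact convex values, so $0\in\partial f(x)$. $\square$

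With $a=2$ and $r$ a small multiple of $\epsilon/\nu$, the leading term of (3.12) is $C\bar m^2\nu\Delta\epsilon^{-2}$. The last statement of the theorem applies to every locally Lipschitz function with a bounded level set, because Assumption 3.1 then holds with $m=n$.

## 4. Rates for weakly convex functions.

In this section we take $a=2$ and assume that $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. Then

$$f(y)\ge f(p)+g^T(y-p)-\frac\rho2\|y-p\|^2\quad\text{for all }y,\ p,\text{ and }g\in\partial f(p). \tag{4.1}$$

For (1.4) with convex $h$, this holds with $\rho=L$ [12, Lemma 4.2]. Let $\Lambda=2(\nu+\rho)$. For a given $x$, let $\hat x$ be the minimizer of $f(y)+\frac\Lambda2\|y-x\|^2$, and define

$$D(x)=f(x)-f(\hat x)-\frac\Lambda2\|\hat x-x\|^2.$$

The vector $\Lambda(x-\hat x)$ is the gradient of the Moreau envelope at $x$, and it belongs to $\partial f(\hat x)$. The function that $\hat x$ minimizes is strongly convex with modulus at least $\Lambda/2$, so

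$$D(x)\ge\frac\Lambda4\|x-\hat x\|^2. \tag{4.2}$$

LEMMA 4.1. *If cycle $j$ is short, then $D(\bar x_{j+1})\le C\Lambda r_j^2$.*

*Proof.* Write $x=\bar x_{j+1}$ and $r=r_j$. Take any $y$ with $f(y)\le f(x)$, and set $z(p)=p-y$ and $R_y=\|y-\bar x_j\|$. By (2.3) and (2.4), the samples of cycle $i\le j$ satisfy $f(p)\ge f(x)-\nu r_i^2$. Thus (4.1) and Lemma 3.2 give

$$g^Tz(p)\ge f(x)-f(y)-\eta_i\ge-\eta_i,\qquad \eta_i=4^{j-i}(\nu r^2+36\rho r^2+\rho R_y^2). \tag{4.3}$$

Lemma 3.2 also gives $\nu r_i\|z(\bar x_i)\|\le4^{j-i}\nu(7r^2+R_y^2)$. Step 6 shows that $s_i\le4\nu r_{i+1}^2\le4^{j-i}\nu r^2$ for $i<j$, and $s_j\le\nu r^2$ because cycle $j$ is not successful. Hence (3.8) holds with $A=18\Lambda(r^2+R_y^2)$. Lemma 3.4 and (4.3) imply that $f(x)-f(y)\le CA$. Since $R_y\le\|y-x\|+2r$, there is a constant $C_0\ge1$, depending only on $\sigma$, such that

$$f(x)-f(y)\le C_0\Lambda(r^2+\|y-x\|^2). \tag{4.4}$$

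This inequality is trivial if $f(y)>f(x)$, so it holds for all $y$.

Now let $y=x+t(\hat x-x)$ with $t=1/(8C_0)$. Convexity of $f+\frac\Lambda2\|\cdot-x\|^2$ gives $f(x)-f(y)\ge tD(x)$. By (4.2) and (4.4),

$$tD(x)\le C_0\Lambda r^2+4C_0t^2D(x)=C_0\Lambda r^2+tD(x)/2,$$

which proves the lemma. $\square$

THEOREM 4.2. *Suppose that Assumption* 3.1 *and* (4.1) *hold, and that $a=2$.*

(i) *For every $\epsilon>0$, Algorithm* 2.1 *reaches a point $x$ with $\Lambda\|x-\hat x\|\le\epsilon$ within*

$$C\bar m^2\Big(\frac{\Lambda^2\Delta}{\nu\epsilon^2}+\ell(\epsilon/\Lambda)\Big)\quad\text{iterations.} \tag{4.5}$$

(ii) *Suppose that $\mu>0$ and $\|g\|^2\ge2\mu(f(x)-f^*)$ for all $x\in\mathcal L$ and $g\in\partial f(x)$. Then, for $0<\epsilon<\Delta$, the algorithm reaches $f(x)-f^*\le\epsilon$ within*

$$C\bar m^2\Big(\frac\Lambda\nu\Big(1+\frac\Lambda\mu\Big)\log\frac{2\Delta}\epsilon+\ell_0\Big)\quad\text{iterations.} \tag{4.6}$$

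(iii) *Suppose that $\rho=0$ and that every point of $\mathcal L$ is within distance $R$ of a minimizer. Then, for $0<\epsilon<\Delta$, the algorithm reaches $f(x)-f^*\le\epsilon$ within*

$$C\bar m^2\Big(\frac{\nu R^2}\epsilon+\log\frac{2\Delta}\epsilon+\ell_0\Big)\quad\text{iterations.} \tag{4.7}$$

*Here $\ell_0=\ell\big(\sqrt{\varphi(\Delta)/\Lambda}\,\big)$ does not depend on $\epsilon$, where $\varphi(t)=t/(3+2\Lambda/\mu)$ in* (ii) *and $\varphi(t)=\min\{t/2,\,t^2/(4\nu R^2)\}$ in* (iii).

*Proof.* By Lemma 4.1 and (4.2), the end point $x$ of a short cycle satisfies $\Lambda\|x-\hat x\|\le C\Lambda r_j$. Part (i) follows from Theorem 3.7, with $r$ a sufficiently small multiple of $\epsilon/\Lambda$.

We next show that, in cases (ii) and (iii),

$$D(x)\ge\varphi(f(x)-f^*)\quad\text{for all }x\in\mathcal L. \tag{4.8}$$

In case (ii), $\hat x\in\mathcal L$ and $\Lambda(x-\hat x)\in\partial f(\hat x)$. With (4.2), this gives

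$$f(x)-f^*\le D(x)+\frac\Lambda2\|x-\hat x\|^2+\frac{\Lambda^2}{2\mu}\|x-\hat x\|^2\le\Big(3+\frac{2\Lambda}\mu\Big)D(x).$$

In case (iii), $\Lambda=2\nu$. By considering the segment from $x$ to a nearest minimizer, we find that $D(x)\ge t(f(x)-f^*)-\nu t^2R^2$ for $0\le t\le1$. Maximizing over $t$ gives (4.8).

Let $\Delta_j=f(\bar x_j)-f^*$, and suppose that $\Delta_J>\epsilon$. For $j_0<j\le J$, let $i$ be the last short cycle before $j$. Then $r_j\ge r_i/2$. Since $\varphi$ is increasing, (4.8) and Lemma 4.1 give

$$\varphi(\epsilon)\le\varphi(\Delta_j)\le\varphi(\Delta_{i+1})\le C\Lambda r_j^2.$$

It follows that $\ell(r_{\min})\le C\ell\big(\sqrt{\varphi(\epsilon)/\Lambda}\,\big)$, and that

$$\sum_{j_0<j\le J}\frac{\Delta_j-\Delta_{j+1}}{\nu r_j^2}\le\frac{C\Lambda}\nu\sum_{j\le J}\frac{\Delta_j-\Delta_{j+1}}{\varphi(\Delta_j)}\le\frac{C\Lambda}\nu\Big(\int_\epsilon^\Delta\frac{dt}{\varphi(t)}+\frac\epsilon{\varphi(\epsilon)}\Big). \tag{4.9}$$

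In both cases $\varphi(\epsilon)\ge(\epsilon/\Delta)^2\varphi(\Delta)$, so $\ell(r_{\min})\le C(\ell_0+\log(\Delta/\epsilon))$. We evaluate (4.9) and apply Lemmas 3.5 and 3.6. This bounds the number of iterations in the first $J$ cycles by (4.6) or (4.7). Hence there is a last $J$ with $\Delta_J>\epsilon$, and $\bar x_{J+1}$ is the required point. $\square$

Part (ii) says that the function values converge R-linearly. It covers every convex function that satisfies Assumption 3.1 and has quadratic growth on $\mathcal L$. Indeed, if $f(x)-f^*\ge2\mu\operatorname{dist}(x,\arg\min f)^2$, then the inequality $f(x)-f^*\le\|g\|\operatorname{dist}(x,\arg\min f)$ yields the hypothesis of (ii).

It remains to bound the cost of a line search. First try $\alpha_k=2\nu r^2$, and accept it if (2.3) holds, in which case the cycle is successful. Otherwise bisect the interval $[0,2\nu r^2]$, keeping (2.3) true at the left end $\alpha$ and false at the right end $\alpha'$. Stop when $\alpha_k=\alpha$ and $\xi_k=\alpha'-\alpha$ satisfy (2.4).

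PROPOSITION 4.3. *Suppose that Assumption* 3.1 *and* (4.1) *hold, and that $a=2$. If the above line search is used throughout, each iteration needs at most*

$$C\log\Big(2+\bar m+\frac\rho\nu+\frac\Delta{\nu r_1^2}\Big)$$

*evaluations of $f$ and of a subgradient.*

*Proof.* The two ends of the interval always satisfy $f(p_{k+1})>f(x_{k+1})-\delta\xi_k$. By (4.1) with $y=x_{k+1}$, and by (2.9), every $g\in\partial f(p_{k+1})$ satisfies

$$g^Td_k\ge-\delta-\frac\rho2\,\xi_k\|d_k\|^2\ge-\delta-\frac{\rho\,\xi_k}{\nu^2r^2}.$$

Thus (2.4) holds as soon as

$$\frac{\xi_k}{\nu r^2}\le\min\Big\{\theta^2,\ \frac{\theta^2r_1}r,\ \frac{(\sigma-\delta)\nu}\rho\Big\}.$$

The left side starts at $2$ and is halved by each bisection. In a successful cycle we now have $\nu r_j^2<s_j\le\min\{3\nu r_j^2,\Delta/\delta\}$. Hence all radii are at most $\max\{r_1,6\sqrt{\Delta/(\delta\nu)}\}$. Since $1/\theta\le C\bar m$, the bound follows. $\square$

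## 5. Discussion.

For the functions (1.4) with convex $h$, and with $\nu$ of the order of $L$, the bounds (4.5) and (4.6) are those of steepest descent on a smooth function, multiplied by $m^2$. The bound $G$ on the subgradients, which also bounds their jumps, enters only through a logarithm. The order $\epsilon^{-2}$ cannot be improved in large dimension, even for smooth functions [3].

For comparison, Zhang and Sra [24] obtain $O(k^2(L/\mu)\log(1/\epsilon))$ evaluations for convex functions with $k$ smooth regions and quadratic growth. A maximum of $k$ smooth functions has $m\le k$, and then we obtain the same order, apart from the cost of the line search in Proposition 4.3. For a sum of $m$ absolute values, the factor $k^2$ may be $4^m$, whereas ours is $m^2$. Davis and Jiang [10] remark that it was not known whether a Kurdyka–Łojasiewicz inequality alone permits a linearly convergent subgradient method, outside the sharp case. Theorem 4.2(ii) gives such a method for weakly convex functions that satisfy the inequality with exponent $1/2$ on the level set, at a rate that depends on $m\le n$. Their own rate does not depend on $m$ and covers some functions that are not weakly convex, so neither result contains the other.

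The method remains efficient when there is no structure. By the last statement of Lemma 3.5, $\bar m$ may be replaced in (3.12) by $1+G/(\nu r)$ when $r\le r_1$. This recovers the dimension-free order $\epsilon^{-4}$ of [8], up to a logarithm in the number of evaluations. For a convex function with a bounded level set, we may instead take $m=n$ and $\nu=\epsilon/R^2$. Then (4.7) gives $O(n^2\log(1/\epsilon))$ iterations, which is the order of the ellipsoid method.

The stationarity measure (3.13) is of the kind used by Zhang and Cutkosky [23]. Theorem 3.7 also covers Goldstein's measure. Take $r_1=r$, $\nu$ a small multiple of $\epsilon/r$, and $a=\max\{2,\log_2(G/(\nu r))\}$. We obtain a convex combination of subgradients, taken within distance $4r$ of an iterate, whose norm is at most $\epsilon$. Up to logarithms, this needs $O(\bar m^2(1+\Delta/(r\epsilon)))$ line searches. The general dimension-free bound is $O(G^2\Delta/(r\epsilon^3))$ evaluations [22, 9], and the cutting plane bound of [9] has a factor $n$. Without weak convexity, however, we have counted only line searches and not evaluations.

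Several ingredients of the method are known. Dilation along gradients is due to Shor [19]. Related updates appear in the second-order perceptron [4], and determinant arguments of our kind appear in rescaling methods for linear inequalities [15, 6]. The compression (2.6) and the trace argument in Lemma 3.5 follow [13], and the same compression was used for online Newton methods in [18]. What we add is the use of the Dai–Yuan recurrence in the form (2.8), together with the forgetting argument of Lemma 3.4. These allow one low rank preconditioner to serve all cycles while the iterates and the subspace $V(x)$ move. For this reason the leading terms of (4.5) and (4.6) carry no extra factor $\log(1/\epsilon)$.

The constants in (2.2) were chosen for short proofs and are very conservative, and we make no claim about practical performance. The Wolfe constants are divided by $t_k$ on the safeguarded iterations, and we have not shown that this can be avoided. We also do not know whether the factor $m^2$ can be reduced to $m$ with the same storage.
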